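# ALMOST SURE FINITE TERMINATION OF GRADIENT SAMPLING FOR COERCIVE TAME FUNCTIONS WITHOUT FLAT SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous function $f$ on $\mathbf R^n$ that is tame (for example, semialgebraic or real analytic) but perhaps not locally Lipschitz. We study the gradient sampling algorithm of Burke, Lewis, and Overton in its original form, with a fixed sampling radius and zero optimality tolerance. We prove that, with probability 1, either the algorithm terminates or every cluster point of its iterates is stationary and is an endpoint of a line segment on which $f$ is constant.

Consequently, if the initial level set is compact and none of its stationary points is such an endpoint, then the algorithm terminates with probability 1, whatever the sampling radius. This covers every real analytic function with a compact initial level set, however degenerate its stationary points. If in addition $f$ is subanalytic, the expected number of iterations needed to bring the optimality residual below $\nu$ is $O(\log\log(1/\nu))$, with a constant depending on $f$, the level set, and the parameters of the algorithm. Two examples show that neither tameness nor the condition on segments can be dropped from the termination result.

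## 1. Introduction.

The gradient sampling (GS) algorithm of Burke, Lewis, and Overton [BLO05] is a randomized version of Goldstein's $\epsilon$-steepest descent method [Gol77]. It evaluates the gradient at the iterate $x^k$ and at $m\ge n+1$ random points within distance $\epsilon$. It then finds the shortest vector $g^k$ in the convex hull of these gradients and performs a line search along $-g^k/\|g^k\|$. If $g^k=0$, it stops with an exact certificate of $\epsilon$-stationarity.

The main convergence result, [BLO05, Theorem 3.4], treats fixed $\epsilon$. It assumes that $f$ is locally Lipschitz, has a compact level set, and is continuously differentiable on an open dense set, which must also have full measure [BCLOS20]. Its conclusion is that, with probability 1, either the algorithm stops or some subsequence of the iterates has only Clarke $\epsilon$-stationary cluster points. The first open question in [BLO05] asks for conditions that exclude the second alternative.

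Kiwiel [Kiw07] removed the compactness assumption, allowing instead that $f(x^k)\to-\infty$, and showed that the subsequence can be chosen so that $g^k\to0$. He also obtained termination for positive stopping tolerances, without a bound on the number of iterations. The theory has since been extended to directionally Lipschitz functions [BL21], subsmooth functions [BCM25], and noisy evaluations [BCZ26], and local rates for finite max-functions appear in [HSS17]. The survey [BCLOS20] records the question of termination with $g^k=0$ as open, and we know of no published answer.

To see the difficulty, take $\epsilon<1$ and
$$f(u,y)=3u^4+4u^3+|y|.$$
The origin is Clarke stationary, so the theorems just described allow the iterates to converge to it. Yet near the origin every sampled gradient almost surely has a positive first component, so the algorithm cannot stop there. A proof of termination must therefore show that the iterates *escape* from such stationary points.

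We prove that for tame functions they do, unless the point is an endpoint of a segment on which $f$ is constant. All of the following results concern the unmodified algorithm with fixed $\epsilon$.

* If $f$ is locally Lipschitz or tame, then with probability 1 every cluster point of an infinite run is stationary, not merely $\epsilon$-stationary, and $f$ is nonincreasing along some direction throughout the ball of radius $\epsilon$ around it. If $f$ is tame, then $f$ is also constant on a segment issuing from the cluster point (Theorem 3.7). The last assertion is our main contribution.
* If $f$ is tame and a compact level set contains no point with these three properties, then the algorithm terminates with probability 1 from every admissible starting point in that set (Corollary 3.8). This applies to the function displayed above and to all real analytic functions with compact level sets.
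* If moreover $f$ is subanalytic, then the expected number of iterations until $\|g^k\|\le\nu$ is $O(\log\log(1/\nu))$ (Theorem 3.9).

The constant in the last bound depends on the function and the parameters, and is not explicit. The bound is thus of a different kind from those of [ZLJSJ20, DDLPY22], which concern other algorithms and are polynomial in $1/\nu$ but independent of the dimension.

Our proof combines two facts. First, with probability bounded away from zero, the line search accepts a long step while $\|g^k\|$ remains comparable to $\min\{1,\|\nabla f(x^k)\|\}$. Second, by a weak form of the Kurdyka–Łojasiewicz inequality [Kur98, BDLS07], such a step takes $f$ below its value at the supposed cluster point. Pairing a sufficient decrease condition with this inequality is a familiar idea [AMA05]. So is the observation that normalized steps help smooth methods leave strict saddle points [Lev16, MSK19]. The work here lies in the first fact, and especially in the mean value inequality of Lemma 3.4.

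Section 2 states the algorithm and our assumptions. Section 3 contains the analysis, section 4 gives the two examples, and section 5 concludes.

## 2. The gradient sampling algorithm.

We call $f:\mathbf R^n\to\mathbf R$ *tame* if it is continuous and its restrictions to closed balls are definable in some fixed o-minimal structure on the real field. Continuous subanalytic functions are tame, and they include continuous semialgebraic functions and real analytic functions. We use the following standard facts [DM96].

* Sets described by first-order formulas in definable data are definable. Definable subsets of $\mathbf R$ are finite unions of points and intervals.
* *Monotonicity.* A definable function of one variable has finitely many breakpoints, between which it is $C^1$ and either constant or strictly monotone.
* *Cell decomposition.* Finitely many definable sets and functions admit a common decomposition into $C^1$ cells. In particular, a definable function on an open set is $C^1$ on a definable open subset of full measure.
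* *Uniform finiteness.* The members of a definable family of sets have a bounded number of connected components.
* *Curve selection.* Each point in the closure of a definable set is the limit of a definable curve in that set.

Throughout, **$f$ is locally Lipschitz or tame**. In either case there is a Borel set $D$ of full measure on which $f$ is differentiable, and we fix any such set.

Let $\mathbb B$ be the closed unit ball and $B_r(x)$ the open ball of radius $r$ about $x$. For a nonempty finite set $X\subset \mathbf R^n$, let $\pi(X)$ be the element of least norm in $\operatorname{conv}X$. If $g=\pi(X)\ne0$ and $d=-g/\|g\|$, then
$$\langle b,d\rangle\le-\|g\|\qquad\text{for all }b\in X.\tag{1}$$

The following is the algorithm of [BLO05] with the parameter choices of Theorem 3.4 of that paper.

**The GS algorithm with fixed radius.**

**Step 0.** Choose $x^0\in D$, $\epsilon>0$, $\beta,\gamma\in(0,1)$, and $m\ge n+1$. Put $\Gamma=\{1,\gamma,\gamma^2,\dots\}$ and $k=0$.

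**Step 1.** Draw $x^{k1},\dots,x^{km}$ independently and uniformly from $x^k+\epsilon\mathbb B$.

**Step 2.** Put $g^k=\pi\{\nabla f(x^k),\nabla f(x^{k1}),\dots,\nabla f(x^{km})\}$. If $g^k=0$, terminate. Otherwise put $d^k=-g^k/\|g^k\|$.

**Step 3.** Let $t_k$ be the largest $t\in\Gamma$ with $f(x^k+td^k)<f(x^k)-\beta t\|g^k\|$.

**Step 4.** Put $x^{k+1}=\hat x^k+t_kd^k$. Here $\hat x^k=x^k$ if $x^k+t_kd^k\in D$. Otherwise $\hat x^k$ is any point of $x^k+\epsilon\mathbb B$ for which $x^{k+1}\in D$ and
$$f(x^{k+1})<f(x^k)-\beta t_k\|g^k\|.\tag{2}$$
Increase $k$ and return to Step 1.

We disregard the null event that some sample lies outside $D$. Step 3 is well defined by (1) and differentiability at $x^k$, and Step 4 by continuity. Inequality (2) holds in both cases of Step 4. Any choice made in that step is assumed to be measurable and not to anticipate later samples. We write $\mathcal F_k$ for the history before the samples of iteration $k$ are drawn.

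As in [BLO05], put
$$G_r(x)=\operatorname{cl}\operatorname{conv}\nabla f((x+r\mathbb B)\cap D),\qquad \rho_\epsilon(x)=\operatorname{dist}(0\mid G_\epsilon(x)).$$
Termination at $x^k$ implies $\rho_\epsilon(x^k)=0$. Three properties of a point $\bar x$ will be important.

* The point $\bar x$ is *stationary* if $0\in G_r(\bar x)$ for every $r>0$. For locally Lipschitz $f$ this is Clarke stationarity [Cla83, Theorem 2.5.1]. Otherwise it can be a weaker condition; see [BLO02].
* A unit vector $e$ is a *monotone direction* at $\bar x$ if $\langle\nabla f(y),e\rangle\le0$ for almost every $y\in B_\epsilon(\bar x)$.
* The point $\bar x$ is *flat* if $f$ is constant on a segment $[\bar x,z]$ with $z\ne\bar x$.

The next lemma is standard. It shows in particular that $f$ is nonincreasing in $B_\epsilon(\bar x)$ along any monotone direction at $\bar x$.

**LEMMA 2.1.** *Let $W$ be an open ball, $d$ a unit vector, and $c\in\mathbf R$. Suppose that $\langle\nabla f,d\rangle\le-c$ almost everywhere in $W$. Then $f(x+td)\le f(x)-ct$ whenever $t\ge0$ and $x,x+td\in W$. Hence $\langle\nabla f(x),d\rangle\le-c$ at every point of differentiability $x\in W$.*

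*Proof.* The restriction of $f$ to a segment is absolutely continuous, being either Lipschitz or continuous and piecewise $C^1$ and monotone. By Fubini's theorem, on almost every line parallel to $d$ the derivative of the restriction is at most $-c$ almost everywhere in $W$. Integration proves the inequality on those lines, and continuity extends it to the others. ∎

We also need the *essential range* $R_r(x)$ of the gradient on $B_r(x)$. This is the set of vectors $v$ such that $\{y\in B_r(x)\cap D:\|\nabla f(y)-v\|<\delta\}$ has positive measure for every $\delta>0$. It increases with $r$ and is contained in $G_r(x)$. Its complement is a countable union of balls with null preimages, so $\nabla f(y)\in R_r(x)$ for almost every $y\in B_r(x)$.

Finally, for $x\in D$, let $\mathbf g(x)$ be the random vector computed in Step 2 at the iterate $x$. For $g\neq0$, let $t(x,g)$ be the largest $t\in\Gamma$ with
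$$f(x-tg/\|g\|)<f(x)-\beta t\|g\|.$$
Put $t(x,g)=0$ if there is no such $t$ or if $g=0$. This defines a Borel function, and $t_k=t(x^k,g^k)$.

## 3. Convergence analysis.

Five lemmas precede the main result. For $x\in D$, a nonempty finite set $S\subset\mathbf R^n$, and $\delta>0$, define
$$M(x,S,\delta)=\{\pi(\{\nabla f(x)\}\cup S'):\ S'\text{ finite, at Hausdorff distance less than }\delta\text{ from }S\}.$$
The first lemma shows that $m$ samples can imitate any finite subset of the essential range, however large. The symmetry argument is borrowed from random sampling methods for linear and convex programs [Clk95, CC06].

**LEMMA 3.1.** *Let $S\subset R_\epsilon(\bar x)$ be finite and nonempty, and let $\delta>0$. There are $p>0$ and a neighborhood $V$ of $\bar x$ such that $\operatorname{prob}\{\mathbf g(x)\in A\}\ge p$ for every $x\in V\cap D$ and every Borel set $A\supset M(x,S,\delta)$.*

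*Proof.* List the elements of $S$ as $v^1,\dots,v^N$, with repetitions if necessary so that $N\ge m$. Choose $\epsilon'<\epsilon$ such that all the sets
$$W_i=\{y\in B_{\epsilon'}(\bar x)\cap D:\|\nabla f(y)-v^i\|<\delta\}$$
have positive measure. Put $V=B_{\epsilon-\epsilon'}(\bar x)$.

Given $x\in V\cap D$, draw $y^1,\dots,y^N$ independently and uniformly from $x+\epsilon\mathbb B$. This ball contains every $W_i$. Hence the event that $y^i\in W_i$ for all $i$ has a probability $p_0>0$ that does not depend on $x$. For $I\subset\{1,\dots,N\}$, put
$$g_I=\pi(\{\nabla f(x)\}\cup\{\nabla f(y^i):i\in I\}),$$
and write $g_*$ for the vector obtained from all $N$ indices. On the event above, $g_*\in A$.

By Carathéodory's theorem, $g_*$ is a convex combination of at most $n+1\le m$ of the gradients. So it lies in the convex hull that defines $g_I$ for some $I$ with $|I|=m$, and then $g_I=g_*$. For each fixed $I$ of size $m$, the vector $g_I$ has the law of $\mathbf g(x)$. Therefore
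$$p_0\le\binom Nm\operatorname{prob}\{\mathbf g(x)\in A\}.\qquad∎$$

The second lemma bounds the step length from below. It uses only the continuity of $f$.

**LEMMA 3.2.** *Let $\bar x\in\mathbf R^n$, let $R\subset\mathbf R^n$ be nonempty, and let $c_0\ge0$. Suppose that whenever $\|d\|=1$, $c\ge c_0$, and $\langle v,d\rangle\le-c$ for all $v\in R$, there is a $t\in\Gamma$ with*
$$f(\bar x+td)<f(\bar x)-\beta ct.\tag{3}$$
*Then there are a nonempty finite set $S\subset R$ and $\delta_0,\tau>0$ such that $t(x,g)\ge\tau$ whenever $x\in B_{\delta_0}(\bar x)\cap D$, $\ 0\ne g\in M(x,S,\delta_0)$, and $\|g\|\ge c_0$.*

*Proof.* Fix $v^0\in R$. Let $K$ be the compact set of pairs $(d,c)$ with $\|d\|=1$ and $c_0\le c\le\|v^0\|+1$. By hypothesis, at each point of $K$ at least one of the continuous functions
$$\langle v,d\rangle+c\quad(v\in R),\qquad f(\bar x)-\beta ct-f(\bar x+td)\quad(t\in\Gamma)$$
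is positive. By compactness there are $\eta>0$ and finite sets $S\subset R$ and $\Gamma'\subset\Gamma$ such that, at each point of $K$, one of the functions indexed by $S$ or $\Gamma'$ is at least $\eta$. We may assume that $v^0\in S$ and $1\in\Gamma'$. Choose $\delta_0\in(0,\min\{1,\eta\})$ such that
$$|f(x+w)-f(\bar x+w)|<\eta/2\qquad\text{for all }x\in B_{\delta_0}(\bar x),\ w\in\mathbb B.$$

Let $x$ and $g$ be as in the statement, and put $d=-g/\|g\|$ and $c=\|g\|$. Since $c\le\|v^0\|+\delta_0$, we have $(d,c)\in K$. By (1), $\langle v,d\rangle+c<\delta_0<\eta$ for all $v\in S$. Hence $f(\bar x)-\beta ct-f(\bar x+td)\ge\eta$ for some $t\in\Gamma'$, and so $f(x+td)<f(x)-\beta ct$. Take $\tau=\min\Gamma'$. ∎

A long step guarantees little decrease if $\|g\|$ is tiny. The third lemma bounds $\|g\|$ from below when the sampled gradients lie strictly on one side of a hyperplane.

**LEMMA 3.3.** *Let $\|e\|=1$ and $\langle a,e\rangle\le0$. Let $S'$ be a nonempty finite set whose elements satisfy $\langle b,e\rangle\le-\sigma<0$ and $\|b\|\le\Lambda$. Then every $g\in\operatorname{conv}(\{a\}\cup S')$ satisfies*
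$$\|g\|\ge\frac{\sigma}{1+\sigma+\Lambda}\,\min\{1,\|a\|\}.$$

*Proof.* Write $g=\lambda a+(1-\lambda)b$ with $\lambda\in[0,1]$ and $b\in\operatorname{conv}S'$. Then $(1-\lambda)\sigma\le-\langle g,e\rangle\le\|g\|$. It follows that $\lambda\|a\|\le\|g\|+(1-\lambda)\Lambda\le(1+\Lambda/\sigma)\|g\|$. Now use $\min\{1,\|a\|\}\le(1-\lambda)+\lambda\|a\|$. ∎

To apply Lemma 3.3 with a monotone direction $e$, we must do without all gradients orthogonal to $e$. These may occur on an open set, and there we have no control of the slope of $f$ along the search direction. The key lemma shows that for tame functions this loss is harmless.

**LEMMA 3.4.** *Let $f$ be tame. Suppose that $\bar x$ is not flat and that $e$ is a monotone direction at $\bar x$. Let $\|d\|=1$ and $c\ge0$, and suppose that*
$$\langle\nabla f(y),d\rangle\le-c\quad\text{for almost every }y\in B_\epsilon(\bar x)\text{ with }\langle\nabla f(y),e\rangle<0.\tag{4}$$
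*Then $f(\bar x+td)\le f(\bar x)-ct$ for all sufficiently small $t>0$.*

*Proof.* Put $r=\epsilon/4$. For $z\in B_r(\bar x)$ and $(s,t)\in[0,r]^2$, define
$$F_z(s,t)=f(z+se+td)-f(\bar x)+ct,\qquad F=F_{\bar x}.$$
These functions are uniformly equicontinuous, and $F_z\to F$ uniformly as $z\to\bar x$. By Lemma 2.1, $F$ is nonincreasing in $s$. Since $\bar x$ is not flat, $F(s,0)<0$ for all $s>0$.

Suppose that the conclusion fails. By definability, $F(0,t)>0$ for all small $t>0$.

*Step 1: there is a rectangle on which $\partial_sF<0<\partial_tF$.* Cell decomposition gives $t_0>0$ and continuous definable functions $0=\xi_0<\xi_1<\dots<\xi_l=r$ on $(0,t_0)$ with the following property. On each band
$$\{(s,t):0<t<t_0,\ \xi_i(t)<s<\xi_{i+1}(t)\},$$
the function $F$ is $C^1$, and each of $F$, $\partial_sF$, $\partial_tF$ is everywhere positive, everywhere negative, or identically zero. Since $F(0,t)>0>F(r,t)$ for small $t>0$, the function $F$ is positive on the first band and negative on the last.

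Let $P$ be the first band on which $F<0$, and let $\xi<\xi^+$ be its boundary functions. Then $\xi>0$, and $F(\xi(t),t)=0$ by continuity. Hence $\partial_sF<0$ on $P$.

For each fixed $s>0$ we have $F(s,t)<0$ for small $t$, and so $\xi(t)<s$ by monotonicity in $s$. Thus $\xi(t)\to0$ as $t\downarrow0$. Being positive and definable, $\xi$ is strictly increasing on some interval $(0,t_1)$. Fix $t''\in(0,t_1)$, and take $t'\in(0,t'')$ so close to $t''$ that $\xi^+(t)>\xi(t'')$ on $[t',t'']$. The points $(\xi(t''),t)$ with $t'\le t<t''$ lie in $P$. The function $F$ is negative at these points and vanishes at $(\xi(t''),t'')$. So $\partial_tF$ is positive somewhere on $P$, and hence everywhere on $P$.

Fix a closed rectangle $I\times J\subset P$ with side lengths $|I|,|J|>0$.

*Step 2: passage to nearby parallel rectangles.* Let $Y$ be a definable open subset of full measure in $B_\epsilon(\bar x)$ on which $f$ is $C^1$. Put
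$$U=\{y\in Y:\langle\nabla f(y),e\rangle<0\}.$$
This set is open and definable. By continuity of the gradient on $Y$, we have $\langle\nabla f,d\rangle\le-c$ everywhere on $U$ and $\langle\nabla f,e\rangle=0$ everywhere on $Y\setminus U$. Consider the definable family of closed sets
$$Z_z=\{(s,t)\in I\times J:\ z+se+td\notin U\},\qquad z\in B_r(\bar x).$$
By uniform finiteness there is an $N\ge1$ such that every section of every $Z_z$, with either $s$ or $t$ fixed, has at most $N$ components. We estimate the area of $Z_z$ in two ways.

*Step 3: a lower bound.* By Step 1 and uniform convergence, there is an $\eta>0$ such that, for all $z$ near $\bar x$ and all $s\in I$, the function $F_z(s,\cdot)$ increases by at least $\eta$ between the endpoints of $J$. It is nonincreasing on each interval complementary to the corresponding section of $Z_z$. So it increases by at least $\eta/N$ across some component of that section. By equicontinuity this component has length at least $\ell$, where $\ell>0$ is independent of $z$ and $s$. Thus
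$$\operatorname{area}Z_z\ge\ell\,|I|\qquad\text{for all }z\text{ near }\bar x.\tag{5}$$

*Step 4: an upper bound.* Choose $\ell'\in(0,|I|)$ with $N\ell'|J|<\ell|I|$. The difference $F(s,t)-F(s+\ell',t)$ has a positive minimum over $s,s+\ell'\in I$ and $t\in J$. Hence, for $z$ near $\bar x$ and $t\in J$, the function $F_z(\cdot,t)$ is not constant on any closed subinterval of $I$ of length $\ell'$.

By Fubini's theorem, for almost every $z$ and then almost every $t\in J$, the set $\{s\in I:z+se+td\notin Y\}$ is null. Being definable, it is finite. For such $z$ and $t$, the derivative of $F_z(\cdot,t)$ vanishes at all but finitely many points of the corresponding section of $Z_z$. So $F_z(\cdot,t)$ is constant on each component of that section. If $z$ is near $\bar x$, each component therefore has length less than $\ell'$. Thus
$$\operatorname{area}Z_z\le N\ell'|J|<\ell\,|I|$$
for almost every $z$ near $\bar x$, contradicting (5). ∎

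The last lemma is a weak form of the nonsmooth Kurdyka–Łojasiewicz inequality [BDLS07]. We include its short proof.

**LEMMA 3.5.** *Let $f$ be tame, $\bar x\in\mathbf R^n$, and $K>0$. Then $\|\nabla f(x)\|\ge K|f(x)-f(\bar x)|$ at all points of differentiability $x$ near $\bar x$.*

*Proof.* Otherwise curve selection gives a definable curve $\omega(s)$, tending to $\bar x$ as $s\downarrow0$, at each point of which $f$ is differentiable and $\|\nabla f\|<K|f-f(\bar x)|$. The function $\phi=f\circ\omega-f(\bar x)$ never vanishes. For small $s$, both $\omega$ and $\phi$ are $C^1$ and the coordinates of $\omega$ are monotone, so $\|\omega'\|$ is integrable near $0$. The chain rule gives $|(\log|\phi|)'|\le K\|\omega'\|$. Thus $\log|\phi|$ is bounded near $0$, although $\phi(s)\to0$. ∎

We can now describe a single iteration.

**PROPOSITION 3.6.** (a) *Suppose that $\bar x$ is not stationary, or has no monotone direction. Then there are $p,\kappa>0$ and a neighborhood $V$ of $\bar x$ such that, for each $x\in V\cap D$, with probability at least $p$ the vector $g=\mathbf g(x)$ satisfies*
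$$g=0\quad\text{or}\quad t(x,g)\|g\|\ge\kappa.\tag{6}$$

(b) *Suppose that $f$ is tame, and that $\bar x$ is not stationary, or has no monotone direction, or is not flat. Then the same holds with* (6) *replaced by*
$$g=0\quad\text{or}\quad t(x,g)\|g\|\ge\kappa\min\{1,\|\nabla f(x)\|\}.\tag{7}$$

*Proof.* By Lemma 3.1, it suffices to find a nonempty finite set $S\subset R_\epsilon(\bar x)$ and $\delta,\kappa>0$ such that the required alternative holds for all $x\in D$ near $\bar x$ and all $g\in M(x,S,\delta)$.

*Case 1: $\bar x$ is not stationary.* Choose $r\in(0,\epsilon]$ with $0\notin G_r(\bar x)$. Put $c_0=\frac12\operatorname{dist}(0\mid G_r(\bar x))$ and $R=R_r(\bar x)$. If $\|d\|=1$, $c\ge c_0$, and $\langle v,d\rangle\le-c$ on $R$, then Lemma 2.1 gives (3) for every $t\in\Gamma$ with $t<r$. Take $S,\delta_0,\tau$ from Lemma 3.2, and put $\delta=\min\{\delta_0,c_0,r\}$.

For $x\in B_\delta(\bar x)\cap D$, each $g\in M(x,S,\delta)$ lies within distance $\delta$ of the convex set $G_r(\bar x)$. Hence $\|g\|\ge c_0$, and (6) holds with $\kappa=\tau c_0$.

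*Case 2: there is no monotone direction at $\bar x$.* For each unit vector $d$ there is then a $v\in R_\epsilon(\bar x)$ with $\langle v,d\rangle>0$. By compactness of the sphere, there are a finite set $S\subset R_\epsilon(\bar x)$ and $\delta>0$ such that $\max_{v\in S}\langle v,d\rangle>\delta$ for all unit vectors $d$. By (1), $M(x,S,\delta)=\{0\}$.

This proves (a). Since (6) implies (7), only one case of (b) remains.

*Case 3: $f$ is tame, $\bar x$ is not flat, and $e$ is a monotone direction at $\bar x$.* Put
$$R=\{v\in R_\epsilon(\bar x):\langle v,e\rangle<0\}.$$
This set is nonempty. Otherwise $-e$ would also be a monotone direction, and $\bar x$ would be flat by Lemma 2.1.

We check the hypothesis of Lemma 3.2 with $c_0=0$. Suppose that $\|d\|=1$, $c\ge0$, and $\langle v,d\rangle\le-c$ on $R$. Then (4) holds, so $f(\bar x+td)\le f(\bar x)-ct$ for small $t>0$ by Lemma 3.4. If $c>0$, this gives (3) for small $t\in\Gamma$. If $c=0$, consider the definable set $\{t\in(0,1):f(\bar x+td)=f(\bar x)\}$. It contains no interval $(0,t')$, because $\bar x$ is not flat. It is therefore disjoint from such an interval, and again (3) holds for small $t\in\Gamma$.

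Take $S,\delta_0,\tau$ from Lemma 3.2. Since $S$ is a finite subset of $R$, there are $\delta\in(0,\min\{\delta_0,\epsilon\})$ and $\sigma,\Lambda>0$ such that $\langle b,e\rangle\le-\sigma$ and $\|b\|\le\Lambda$ for all $b$ within distance $\delta$ of $S$. For $x\in B_\delta(\bar x)\cap D$, Lemma 2.1 gives $\langle\nabla f(x),e\rangle\le0$. Lemma 3.3 now yields (7) for all $g\in M(x,S,\delta)$, with $\kappa=\tau\sigma/(1+\sigma+\Lambda)$. ∎

We come to the main result.

**THEOREM 3.7 (fixed sampling radius).** *Let $f$ be locally Lipschitz or tame. With probability 1, either the GS algorithm terminates at some iteration $k_0$ with $\rho_\epsilon(x^{k_0})=0$, or it generates an infinite sequence $\{x^k\}$ every cluster point $\bar x$ of which has the following properties:*

(i) *$\bar x$ is stationary;*

(ii) *there is a monotone direction at $\bar x$;*

(iii) *if $f$ is tame, then $f$ is constant on a segment $[\bar x,z]$ with $z\ne\bar x$.*

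*Proof.* Consider triples consisting of an open ball $V$ with rational center and radius, a rational $\kappa>0$, and one of the two conditions (6), (7). Call a triple *admissible* if the probability that $\mathbf g(x)$ satisfies its condition is bounded away from zero over $x\in V\cap D$. Call iteration $k$ *successful* for the triple if it is executed, $x^k\in V$, and $(x^k,g^k)$ satisfies the condition.

Lévy's conditional Borel–Cantelli lemma [Dur19, Theorem 4.3.4], used for a similar purpose in [BCZ26], states that events $A_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\operatorname{prob}(A_k\mid\mathcal F_k)=\infty\}$. There are only countably many triples. So with probability 1 the following holds for all admissible triples simultaneously: if $x^k\in V$ infinitely often, then infinitely many iterations are successful.

Fix an infinite run with this property and a cluster point $\bar x$. Then $g^k\ne0$ for all $k$. By (2) and continuity, the numbers $r_k=f(x^k)-f(\bar x)$ decrease strictly to zero. Hence
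$$r_k>r_k-r_{k+1}>\beta t_k\|g^k\|.\tag{8}$$

If (i) or (ii) fails, Proposition 3.6(a) provides an admissible triple with condition (6) and $\bar x\in V$. Then $r_k>\beta\kappa$ infinitely often, which is impossible.

Suppose that $f$ is tame and $\bar x$ is not flat. Take $\kappa$ and a neighborhood of $\bar x$ from Proposition 3.6(b), decreasing $\kappa$ to make it rational. By Lemma 3.5 and continuity, this neighborhood contains a rational ball $V\ni\bar x$ such that
$$\beta\kappa\min\{1,\|\nabla f(x)\|\}\ge|f(x)-f(\bar x)|\qquad\text{for all }x\in V\cap D.$$
The triple formed by $V$, $\kappa$, and (7) is admissible. At any successful iteration we get $\beta t_k\|g^k\|\ge r_k$, contradicting (8). ∎

For the rest of this section, assume as in [BLO05] that $x^0$ belongs to a compact level set $\mathcal L=\{x:f(x)\le f(\tilde x)\}$. Then an infinite run approaches its nonempty set of cluster points. For large $k$, the ball $x^k+\epsilon\mathbb B$ therefore contains a neighborhood of a stationary point. So with probability 1 an infinite run has $\rho_\epsilon(x^k)=0$ for all large $k$. In particular, Theorem 3.7 contains [BLO05, Theorem 3.4].

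Let $\mathcal E$ be the set of points that are stationary, have a monotone direction, and are flat.

**COROLLARY 3.8 (finite termination).** *Let $f$ be tame, let $\mathcal L$ be compact, and suppose that $\mathcal L\cap\mathcal E=\emptyset$. Then for every $x^0\in\mathcal L\cap D$ the GS algorithm terminates with probability 1. When $\mathcal L$ is compact, the other hypotheses hold for every $\epsilon>0$ in each of the following cases:*

1. *$f$ is tame and no stationary point in $\mathcal L$ is flat;*
2. *$f$ is real analytic;*
3. *$f$ is obtained by taking maxima and minima of finitely many real analytic functions on $\mathbf R^n$, none of which is constant on a line.*

*Proof.* An infinite run has a cluster point in $\mathcal L$, so the first assertion follows from Theorem 3.7. Case 1 is immediate. In case 2, if $\bar x\in\mathcal L$ were flat, then $f$ would be constant on a whole line through $\bar x$, and $\mathcal L$ would be unbounded. In case 3, $f$ is tame. If it were constant on a nontrivial segment, then one of the analytic functions would take that constant value at infinitely many points of the segment, and hence on the whole line. ∎

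Proposition 3.6 also yields a rate. Let $T_\nu$ be the first index $k$ with $\|g^k\|\le\nu$.

**THEOREM 3.9.** *Let $f$ be continuous and subanalytic, let $\mathcal L$ be compact, and suppose that $\mathcal L\cap\mathcal E=\emptyset$. There is a constant $C$, independent of $x^0$ and $\nu$, such that*
$$\mathbf E\,T_\nu\le C\log\log(1/\nu)\qquad\text{for all }x^0\in\mathcal L\cap D\text{ and }0<\nu\le1/16.$$

*Proof.* We use the Łojasiewicz inequality for continuous subanalytic functions. For each $z$ there are $\theta\in(0,1)$ and $C_z>0$ such that
$$|f(x)-f(z)|^\theta\le C_z\|\nabla f(x)\|$$
at all points of differentiability $x$ near $z$. This follows from [BDL07, Theorem 3.1] when zero is a limiting subgradient at $z$. Otherwise the gradients near $z$ are bounded away from zero, and it is trivial. By increasing $\theta$ and shrinking the neighborhood, we may assume that $C_z=1$ and that $|f-f(z)|\le1$ there.

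Cover $\mathcal L$ by finitely many such neighborhoods, of points $z^1,\dots,z^l\in\mathcal L$, on each of which Proposition 3.6(b) also applies. Take the largest of the exponents $\theta$ and the smallest of the constants $p$ and $\kappa$, with $\kappa\le1$. Put
$$\Sigma=\{f(z^1),\dots,f(z^l)\},\qquad \omega_k=\operatorname{dist}(f(x^k)\mid\Sigma).$$
Then $\omega_k\le1$ and $\|\nabla f(x^k)\|\ge\omega_k^\theta$.

Call an iteration *productive* if (7) holds for $(x^k,g^k)$. Every executed iteration is productive with conditional probability at least $p$. For $k<T_\nu$ we have $\|\nabla f(x^k)\|\ge\|g^k\|>\nu$. So each productive iteration $k<T_\nu$ satisfies
$$f(x^k)-f(x^{k+1})\ge\beta\kappa\max\{\nu,\omega_k^\theta\}.\tag{9}$$
We count these iterations. Fix $\alpha\in(\theta,1)$ and $w\in(0,1)$ such that $\beta\kappa s^\theta\ge s^\alpha$ for $0\le s\le w$.

By (9), at most $(\max_{\mathcal L}f-\min_{\mathcal L}f)/(\beta\kappa w^\theta)$ of them have $\omega_k>w$. Assign each of the others to a value $\lambda\in\Sigma$ nearest to $f(x^k)$, and fix $\lambda$.

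If an iteration assigned to $\lambda$ has $f(x^k)>\lambda$, then $f$ decreases by at least $\omega_k^\alpha>\omega_k$ and falls below $\lambda$. This happens at most once.

Let $0\le s_1<\dots<s_j\le w$ be the values of $\lambda-f(x^k)$ at the remaining iterations assigned to $\lambda$. If $j\ge2$, then (9) gives $s_2\ge\beta\kappa\nu$ and $s_{i+1}\ge s_i^\alpha$. Hence
$$\log\frac1w\le\log\frac1{s_j}\le\alpha^{j-2}\log\frac1{\beta\kappa\nu}.$$
Thus $j=O(\log\log(1/\nu))$, where we use that $\log\log(1/\nu)\ge1$.

Consequently, on every run the number of productive iterations $k\le T_\nu$ is at most $C'\log\log(1/\nu)$, with $C'$ independent of the run and of $\nu$. Since $\{T_\nu\ge k\}\in\mathcal F_k$, taking expectations gives
$$p\sum_{k\ge0}\operatorname{prob}\{T_\nu\ge k\}\le C'\log\log(1/\nu).\qquad∎$$

The analysis leaves several questions open.

1. We have shown that $\mathcal L\cap\mathcal E=\emptyset$ is sufficient for termination. Which points of $\mathcal E$ can actually attract an infinite run?
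2. Does the algorithm terminate almost surely on every coercive tame function whose stationary points are isolated, even if some of them are flat?
3. Under the hypotheses of Theorem 3.9, is the expected number of iterations until exact termination finite?

## 4. Examples.

Both functions below are coercive and satisfy all the hypotheses of [BLO05, Theorem 3.4]. We fix any $\beta,\gamma\in(0,1)$ and $m\ge3$, and write $x=(u,y)\in\mathbf R^2$.

### 4.1. A flat segment can prevent termination.

Consider the semialgebraic function
$$f(u,y)=(1+|u|)\,|y|+\max\{|u|-4,0\},$$
with $D=\{(u,y):y\ne0,\ u\ne0,\pm4\}$ and $\epsilon=1/2$. In Step 4 we require $\|\hat x^k-x^k\|\le t_k$, as in [Kiw07], so that $\|x^{k+1}-x^k\|\le2t_k$. We claim that, *from $x^0=(2,y_0)$, the run is infinite with probability tending to 1 as $y_0\downarrow0$.*

Write $x^k=(u_k,y_k)$ and $r_k=f(x^k)$, and assume that $r_0<\min\{1/2,1-\beta\}$. Note that $|y_k|\le r_k\le r_0$. Let $k_*$ be the first index with $|u_k-2|\ge1$, with $k_*=\infty$ if there is none. For $k<k_*$, every gradient used in Step 2 has the form
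$$(|y|,\ (1+u)\operatorname{sign}y),\qquad 0<|y|\le1,\quad 1/2<u<7/2.$$
Its first component is positive, so the algorithm does not terminate at iteration $k$.

Let $\zeta$ be the least value of $|y|$ among the $m$ samples. Lemma 3.3, with $e=(-1,0)$, $\sigma=\zeta$, and $\Lambda=5$, gives $\|g^k\|\ge\zeta/7$. Since $f\ge0$, inequality (2) gives
$$t_k\le\min\{1,\,7r_k/(\beta\zeta)\}\le\sqrt{7r_k/(\beta\zeta)}.$$
The second coordinate of a sample has a uniformly bounded density, so $\zeta^{-1/2}$ has bounded conditional expectation. Thus $\mathbf E[t_k\mid\mathcal F_k]\le C\sqrt{r_k}$ on $\{k<k_*\}$, with $C$ independent of $k$ and $y_0$.

With conditional probability at least $2^{-m}$, all samples lie on the same side of the $u$-axis as $x^k$. In that event $\|g^k\|\ge1$, and for $0<t\le|y_k|$ we have
$$f(x^k+td^k)-f(x^k)\le-t\|g^k\|+t^2<-\beta t\|g^k\|.$$
Then $t_k\ge\gamma|y_k|\ge\gamma r_k/4$, and so $r_{k+1}\le(1-\beta\gamma/4)r_k$. Since $r_{k+1}\le r_k$ in any event, there is a $q<1$, independent of $y_0$, with $\mathbf E[\sqrt{r_{k+1}}\mid\mathcal F_k]\le q\sqrt{r_k}$ on $\{k<k_*\}$. It follows that
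$$\mathbf E\sum_{k<k_*}t_k\le\frac{C\sqrt{r_0}}{1-q}.$$
If $k_*<\infty$, the sum is at least $1/2$. Markov's inequality proves the claim.

By Lévy's lemma, almost every run with $k_*=\infty$ has $\|g^k\|\ge1$ infinitely often, although $\rho_\epsilon(x^k)=0$ for all large $k$. So $\rho_\epsilon(x^k)\to0$ does not imply $g^k\to0$, as anticipated in the second open question of [BLO05].

### 4.2. Tameness cannot be dropped.

We construct *a coercive $C^1$ function, constant on no segment, and a starting point from which the run with $\epsilon=1/4$ is infinite with probability at least $1/2$.* Here $D=\mathbf R^2$.

Let $F(u,y)=u^2+y^2/4$ and $\Psi(x)=x-\nabla F(x)/\|\nabla F(x)\|$. The reflection $u\mapsto-u$ preserves $F$ and commutes with $\Psi$. Its composition with $\Psi$ is
$$\Phi(u,y)=\Big(\frac{4u}{\sqrt{16u^2+y^2}}-u,\ \ y-\frac{y}{\sqrt{16u^2+y^2}}\Big),$$
which fixes $(1/2,0)$. In the coordinates $(w,y)$, where $w=u-1/2$, it reads
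$$w\mapsto-w-y^2/8+O(\|(w,y)\|^3),\qquad y\mapsto y/2+O(\|(w,y)\|^2).$$
The eigenvalues are $-1$ and $1/2$. By the strong stable manifold theorem [Shu87], there is a smooth locally invariant curve tangent to the eigenspace of $1/2$, say $w=ay^2+O(y^3)$. Invariance gives $a/4=-a-1/8$, so $a=-1/10$. On this curve,
$$F=\tfrac14+\tfrac3{20}y^2+O(y^3).$$

Take $z^0$ on the curve with small $y>0$, and put $z^{k+1}=\Psi(z^k)$. The values $F_k=F(z^k)$ decrease strictly to $1/4$, and the points $z^k$ alternate between small neighborhoods of $(\pm1/2,0)$. Write $v^k=\nabla F(z^k)/\|\nabla F(z^k)\|$. If $z^0$ is close enough to $(1/2,0)$, then for all $k$,
$$\|\nabla F(z^k)\|\le2,\qquad\langle\nabla F(x),v^k\rangle\ge1/4\quad\text{for all }x\in z^k+\epsilon\mathbb B.$$

The set $\Sigma=\{1/4,F_0,F_1,\dots\}$ is closed, and $F^{-1}(\Sigma)$ is null. We can therefore choose $\eta_k>0$ so small that $2\eta_k<(F_k-F_{k+1})^2/4$ and that a uniform point $x$ of $z^k+\epsilon\mathbb B$ satisfies
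$$\operatorname{prob}\{\operatorname{dist}(F(x)\mid\Sigma)<8\eta_k\}\le2^{-k-2}/m.$$
Define $h$ by $h(0)=0$ and
$$h'(s)=\min\Big\{|s-\tfrac14|,\ \inf_k\,(\eta_k+|s-F_k|)\Big\}.$$
The function $h'$ is Lipschitz and is positive except at $1/4$. It satisfies $h'(s)\ge\operatorname{dist}(s\mid\Sigma)$ and $h'(F_k)\le\eta_k$. Hence $f=h\circ F$ is $C^1$ and coercive. It is constant on no segment, since $h$ is strictly increasing and $F$ is strictly convex.

Suppose that $x^k=z^k$. With probability at least $1-2^{-k-2}$, every sampled gradient $b$ satisfies
$$\langle b,v^k\rangle\ge2\eta_k\ge\|\nabla f(z^k)\|>0.$$
Then $g^k=\nabla f(z^k)$ and $d^k=-v^k$. Moreover,
$$f(z^k)-f(z^{k+1})\ge\int_{F_{k+1}}^{F_k}\operatorname{dist}(s\mid\Sigma)\,ds=\frac{(F_k-F_{k+1})^2}4>2\eta_k\ge\beta\|g^k\|.$$
So $t_k=1$ and $x^{k+1}=z^{k+1}$. Started at $z^0$, the algorithm therefore follows $\{z^k\}$ forever with probability at least $1/2$.

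## 5. Concluding remarks.

For a tame function, a bounded run of fixed-radius gradient sampling can almost surely continue forever only by approaching stationary points from which the function is constant along a segment. This gives a sufficient condition for finite termination that places no restriction on the sampling radius and requires no nondegeneracy of the stationary points.

The result depends on the normalized search direction of [BLO05]. Consider instead the variant that searches along $-g^k$ with steps $t\le1$ [Kiw07, BCLOS20]. Apply it to the coercive polynomial $f(u)=3u^4+4u^3$, with $\epsilon<1$ and $0<u_0\le1/24$. By induction, almost surely $0<g^k\le f'(u_k)<u_k$ for all $k$. The iterates stay positive and the variant never terminates. By Corollary 3.8, the original algorithm terminates on the same problem with probability 1.
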